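# Separability of Post-Nonlinear Mixtures with Vanishing Source Densities: A Corrected Statement and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the Taleb–Jutten separability theorem for post-nonlinear mixtures. It assumes regular matrices, no unmixed source, residual distortions with a nonzero derivative, and source densities that each have a zero. We first show that its printed conclusion is false. We then prove, with a precise definition of a zero, that independent outputs equal the sources up to permutation, scale, and translation on each cell delimited by the zeros. If each source is supported by an interval and has an almost everywhere continuous density, this equality holds globally. The proof reads the separating matrix at one vertex of a cell and the distortions mainly on its facets. It uses neither the Darmois–Skitovich theorem nor any further smoothness assumption. It is short except in one unbounded two-channel configuration, which is treated separately.**

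***Index Terms*—Identifiability, monotone maps, post-nonlinear mixtures, source separation.**

## I. Introduction

Blind source separation is the recovery of independent signals from observations in which they are mixed. For linear mixtures with at most one Gaussian source, the Darmois–Skitovich theorem shows that independence determines the sources up to order and scale [4]. In a post-nonlinear (PNL) mixture, each sensor also applies an unknown invertible distortion. Taleb and Jutten [12, Lemma 1] stated that the indeterminacies remain those of the linear problem if every source density vanishes somewhere.

The idea of following the zeros through the system is theirs, and we keep it. However, their argument obtains an identity on one hypersurface and then uses it on the whole space [12, eq. (79)]. This step is not valid.

Babaie-Zadeh *et al.* [2] later treated two bounded sources with analytic distortions by examining the boundary of the support. Theis and Gruber [13] extended this approach and isolated matrices for which the boundary does not suffice. These are the works closest to ours. Achard and Jutten [1] studied identifiability for differentiable densities. Our account of [1], [2], and [13] is from memory, and we make no line-by-line comparison with them. Singular sets of densities are also exploited in [3] and [9].

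We borrow three other ideas, and prove them in the form needed:

- uniqueness of a measure-preserving gradient of a convex function, due to Brenier and McCann [10] and used for generative models in [6];
- reflection along characteristics, as in the Dirichlet problem for the wave equation [8];
- regularization of a functional equation by integration [7] (see [5] for the equations attached to independence-preserving maps).

The simplification is that one Jacobian identifies the separating matrix, after which it is enough to count the nonzero entries in the rows of the inverse mixing matrix. With at least three sources and no zero entry in this inverse, linearity on a cell takes one lemma and one paragraph. The complete proof, with all matrices and unbounded cells, is longer than the invalid argument of [12].

Section II gives the model, the counterexamples, and the theorem. Section III derives the theorem from four lemmas, which are proved in the Appendix. Section IV concludes.

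## II. Post-Nonlinear Mixtures

### A. Model and Assumptions

Let $s=(s_1,\dots,s_n)^T$ have independent components. Let $h_i$ be the distortion of sensor $i$ followed by its compensation. The linear mixture and the output are

$$x=As,\qquad y=T(s)=B\,h(x),\tag{1}$$

where $h$ acts componentwise. Writing $d_i=h_i'(x_i)$ and $D=\operatorname{diag}(d_i)$, the Jacobian of $T$ is $J=BDA$.

A density can be changed at any one point, so its zeros need a definition. Otherwise, Gaussian sources mixed by a rotation would satisfy the hypotheses. We call $c$ a *zero* of $s_j$ if

$$\liminf_{r\to0}\ r^{-1}\Pr(|s_j-c|\le r)=0.\tag{2}$$

For a continuous density, this means exactly that it vanishes at $c$. Every point outside the support is a zero. We assume the following.

- **H1.** $A$ and $B$ are regular, and no nonzero entry of $A$ is alone in both its row and its column.
- **H2.** Each $h_i:\mathbb R\to\mathbb R$ is differentiable, and $h_i'$ never vanishes.
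- **H3.** Each source has a density and at least one zero.

H1 follows from the condition "two nonzero entries per row or per column" of [12], however that condition is read.

Let $U_j$ be the complement of the closure of the zeros of $s_j$. A *cell* is a connected component of $U_1\times\dots\times U_n$. It is an open box, that is, a product of open intervals. By H3, none of these intervals is $\mathbb R$, so every cell has a vertex.

### B. Counterexamples

The conclusion in [12] is that the $h_i$ are affine and that $B$ separates the sources. Two corrections are necessary.

First, $h_i$ can be modified outside the support of $x_i$ without changing $y$.

Second, separation can fail when a support has a gap. Let $u$ and $s_2$ be uniform on $[0,1]$, let $b$ be uniform on $\{0,1\}$, and let all three be independent. Put

$$s_1=u+10b,\qquad A=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad B=A^{-1}.$$

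Take $h_1(v)=v$. Take $h_2$ smooth, with $h_2'>0$, equal to $v$ for $v\le3$ and to $v+10$ for $v\ge10$. All the hypotheses of [12] hold, and

$$y=(u,\ s_2+10b)^T.$$

The outputs are independent, yet $y_2$ depends on both sources.

### C. Separability

*Theorem 1:* Assume H1–H3, and suppose that $y$ has mutually independent components.

(a) On every cell $R$, each $h_i$ is affine on the range of $x_i$, and

$$y=P\Lambda s+t,\qquad BDA=P\Lambda.\tag{3}$$

The permutation matrix $P$, the regular diagonal matrix $\Lambda$, and the vector $t$ may depend on $R$.

(b) Suppose also that the support of each source is an interval in which its zeros are nowhere dense. Then each $h_i$ is affine on the support of $x_i$, and (3) holds on the whole support of $s$ with a single $P$, $\Lambda$, and $t$. ■

Conversely, the conclusion of (b) clearly makes the outputs independent.

The zeros are nowhere dense in the support whenever the density is continuous almost everywhere. Indeed, $U_j$ contains every continuity point at which the density is positive, so it has probability one. Thus (b) covers uniform, arcsine, and exponential sources. For continuous densities with a zero and with support $\mathbb R$, it gives exactly the conclusion printed in [12].

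## III. Derivation of the Theorem

### A. Preliminaries

By H2, each $h_i$ is strictly monotone and has a differentiable inverse. Both are locally absolutely continuous, because an everywhere differentiable function with an integrable derivative is absolutely continuous [11, Th. 7.21]. Hence $T$ is a homeomorphism onto an open convex set $\Omega$, and $T$ and $T^{-1}$ are differentiable and preserve null sets.

We call (1) a *box system* on $Q$ if:

- $B=W:=A^{-1}$ and all the $h_i'$ are positive;
- $Q$ and $T(Q)$ are open boxes;
- $s$ and $y$ each have independent components, with laws equivalent to Lebesgue measure on $Q$ and $T(Q)$, respectively.

Channel $i$ is *linear* if $d_i$ is constant on $Q$. Since derivatives have the intermediate value property, it suffices that $d_i$ take finitely many values.

*Lemma 1:* Under the hypotheses of Theorem 1, let $c$ be a vertex of a cell $R$. Then $J(c)$ has the form $P\Lambda$. Replace $y$ by $J(c)^{-1}y$ and $h$ by $D(c)^{-1}h$. Conditioning on $s\in R$ then gives a box system in which $y_j$ is constant on each facet $s_j=\text{const}$ of $R$. ■

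In a box system, let $S_j=\{i:w_{ji}\ne0\}$. Row $j$ of the identity $JW=WD$ shows that, at any point,

$$\frac{\partial y_j}{\partial s_k}=0\ \text{ for all }k\ne j\quad\Longrightarrow\quad d_i=d_l\ \text{ for all }i,l\in S_j.\tag{4}$$

Now $d_i$ depends only on $x_i$, and $d_l$ only on $x_l$. If they agree on a relatively open convex set on which $x_i$ and $x_l$ can be varied independently, both are constant there. In particular:

$$\text{if }|S_j|\ge2\text{ and }y_j\text{ depends only on }s_j\text{, the channels in }S_j\text{ are linear.}\tag{5}$$

We may rescale $s_j$ and $y_j$ by a common nonzero factor, and likewise $x_i$ and $h_i(x_i)$. This rescales the columns and rows of $A$, and preserves box systems and the $d_i$.

### B. Three Special Systems

*Lemma 2:* In a box system, suppose that $s_j$ enters only one channel, and that this channel contains another source. Then all channels in $S_j$ are linear. ■

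*Lemma 3:* In a box system with $n=2$ and $a_{11}a_{12}a_{21}a_{22}<0$, both channels are linear. ■

*Lemma 4:* In a box system with $n=2$ and $a_{11}a_{12}a_{21}a_{22}>0$, let $Q_0\subset Q$ be an open box with a vertex. If $d_1=d_2$ on the boundary of $Q_0$, then $d_1$ and $d_2$ are constant on $Q_0$. ■

### C. Linearity on a Cell

To prove (a), normalize as in Lemma 1 and fix a channel $i$. We show that it is linear. Since $W$ is regular, $i$ belongs to some $S_j$, and one of three cases occurs.

*1) The index $i$ belongs to two sets $S_j$ and $S_k$, neither of size two.* Consider a facet $s_j=\text{const}$. If $|S_j|=1$, then $x_i$ is constant on it. If $|S_j|\ge3$, choose another $l\in S_j$. The equation of the facet involves a third channel, so $x_i$ and $x_l$ vary independently on it, while $d_i=d_l$ by (4). Either way, $d_i$ is constant on the facet. The same holds for the facets $s_k=\text{const}$. Through any point of $R$, draw a line parallel to the $(s_j,s_k)$ plane along which $x_i$ is constant. Since $R$ contains no full line, it meets one of these facets. Thus $d_i$ takes at most four values, and channel $i$ is linear.

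*2) The index $i$ belongs to only one set $S_j$.* Column $i$ of $W$ then has its only nonzero entry in row $j$. Equivalently, $s_j$ enters only channel $i$. By H1, Lemma 2 applies.

*3) The index $i$ belongs to a set $S_j$ of size two.* Renumber and rescale these two channels so that $s_j=x_1-x_2$. Since $x=As$ and $h(x)=Ay$,

$$\begin{bmatrix}x_1\\x_2\end{bmatrix}=\begin{bmatrix}\gamma&1\\\gamma-1&1\end{bmatrix}\begin{bmatrix}s_j\\z\end{bmatrix},\qquad
\begin{bmatrix}h_1(x_1)\\h_2(x_2)\end{bmatrix}=\begin{bmatrix}\gamma&1\\\gamma-1&1\end{bmatrix}\begin{bmatrix}y_j\\\zeta\end{bmatrix},$$

where $\gamma=a_{1j}$, $z=\sum_{k\ne j}a_{1k}s_k$, and $\zeta=\sum_{k\ne j}a_{1k}y_k$. The form $z$ is nonzero because $A$ is regular. This is therefore a box system with two sources $(s_j,z)$.

If $\gamma\in\{0,1\}$, apply Lemma 2. If $0<\gamma<1$, apply Lemma 3.

Otherwise, cut the range of $(s_j,z)$ along $z=z(c)$. This gives one or two boxes, each with a vertex. On their sides $s_j=\text{const}$, we have $d_1=d_2$ by (4). On each remaining side, $z$ equals either $z(c)$ or an extreme value, so the side is the image of an edge of $R$ parallel to the $s_j$ axis. Along this edge, every $y_k$ with $k\ne j$ is constant. Hence

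$$0=\partial\zeta/\partial s_j=\gamma(1-\gamma)(d_1-d_2).$$

Lemma 4 applies to each box, so both channels are linear.

All channels being linear, $J=J(c)$ throughout $R$. This proves (a).

### D. From the Cells to the Support

Assume the hypotheses of (b). Normalize at a vertex of one cell as in Lemma 1, but without conditioning. Then $h(x)=Ay$, and all $d_i$ equal one on that cell.

Suppose first that $x_i$ contains at least two sources, and let $u$ be interior to its support. No $s_j$ is constant on the slice $x_i=u$ of the interior of the support of $s$. Each condition $s_j\in U_j$ therefore defines a dense open subset of the slice, so the slice meets a cell. By (a), $h_i$ is affine near $u$. It follows that $h_i(x_i)=x_i+\text{const}$ on the support.

Suppose next that $x_i=a_{ij}s_j$. Then $y_j=h_i(a_{ij}s_j)/a_{ij}$ is an invertible function of $s_j$. By H1, $s_j$ enters another channel $l$, which contains at least two sources because $A$ is regular. The preceding paragraph gives

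$$\sum_{k\ne j}a_{lk}y_k=\sum_{k\ne j}a_{lk}s_k+a_{lj}(s_j-y_j)+\text{const}.$$

Each of the two sums is independent of $s_j$. Distinct translates of a probability law are distinct, so conditioning on $s_j$ shows that $s_j-y_j$ is almost surely constant. By continuity, $h_i(x_i)=x_i+\text{const}$ on the support in this case too.

Thus $y=s+t$ on the support, which proves (b).

## IV. Conclusion

Under H1–H3, independence of the outputs forces a PNL system to separate the sources on each cell. Separation is global when the supports are intervals in which the zeros are nowhere dense, and it can fail when a support has a gap.

Only the second part of the proof of Lemma 4 requires a calculation with densities. It is not needed for bounded sources, for two sources with $a_{11}a_{12}a_{21}a_{22}\le0$, or when no row of $A^{-1}$ has exactly two nonzero entries. We have not found a short argument for that part.

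## Appendix

### Proof of Lemma 1

Call a point a zero of a measure $\mu$ on $\mathbb R^n$ if $\liminf_{r\to0}r^{-n}\mu(C_r)=0$, where $C_r$ is the cube of half-side $r$ centered there.

For a product measure, at least one coordinate of a zero satisfies (2). Conversely, a point is a zero if one coordinate satisfies (2) and the other marginal distribution functions have finite derivatives there. Such derivatives exist almost everywhere. The complement of the closure of the zeros is therefore $\prod U_j$ for $s$, and a similar product $\prod V_j$ for $y$.

Since $T$ and $T^{-1}$ are differentiable, each maps small cubes about a point into cubes of comparable size about its image. Hence $T$ matches the zeros of $s$ with the zeros of $y$ in $\Omega$. Points outside $\overline\Omega$ are zeros of $y$, and by convexity they are dense in the complement of $\Omega$. Thus $T(\prod U_j)=\prod V_j$. The set $R'=T(R)$ is a component of this product, hence an open box.

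At a point of a closed box lying on exactly $m$ facets, the tangent cone is the product of an $m$-dimensional orthant and $\mathbb R^{n-m}$. The Jacobian maps the tangent cone of $\overline R$ at $s$ onto that of $\overline{R'}$ at $T(s)$, so $T$ preserves $m$.

For $m=n$, the matrix $J(c)$ maps an orthant onto an orthant. Hence $J(c)=P\Lambda$.

For $m=1$, connectedness shows that each facet of $R$ goes into a single facet of $R'$. The $n$ facets at a vertex go into facets with different normal directions, because $J$ is regular. Comparing two adjacent vertices shows that opposite facets go into parallel facets.

After the normalization, $B=A^{-1}$ and $D(c)=J(c)=I$. So $h_i'>0$, and the output that is constant on a facet $s_j=\text{const}$ is $y_j$. The events $s\in R$ and $y\in R'$ coincide, so conditioning preserves both product laws. Finally, the density of $s$ is positive almost everywhere on $R$ by Lebesgue's differentiation theorem. The same holds for $y$ on $R'$, since $T$ and $T^{-1}$ preserve null sets.

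### Proof of Lemma 2

Let $i$ be the channel containing $s_j$. Column $i$ of $W$ has the single nonzero entry $w_{ji}=1/a_{ij}$, and $|S_j|\ge2$ because $x_i$ contains another source.

The vectors $(s_k)_{k\ne j}$, $(x_l)_{l\ne i}$, and $(y_k)_{k\ne j}$ determine one another. Hence $y_j$ is independent of $(s_k)_{k\ne j}$. Also, $\partial y_j/\partial s_j=d_i>0$.

For almost every value of the other sources, the map $s_j\mapsto y_j$ is thus increasing and carries the law of $s_j$ to the law of $y_j$. It must equal $G_j^{-1}\circ F_j$, where $F_j$ and $G_j$ are the two distribution functions. By continuity, this holds throughout $Q$. Apply (5).

### Proof of Lemma 3

Rescale $A$ to the orthogonal matrix $(1+\lambda^2)^{-1/2}\left[\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right]$. Then $T(s)=A^Th(As)$ is the gradient of the strictly convex function $\Phi(s)=\sum_i\int_0^{x_i}h_i$.

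The componentwise increasing map $K=(G_j^{-1}\circ F_j)_{j=1,2}$ also carries the law of $s$ to that of $y$. It is the gradient of a convex function $\Psi$ on $Q$. Put $s'=K^{-1}(y)$. Then $s'$ has the law of $s$, and $\nabla\Phi(s)=y=\nabla\Psi(s')$. By convexity,

$$\Phi(s')-\Phi(s)\ \ge\ y^T(s'-s)\ \ge\ \Psi(s')-\Psi(s),$$

and the first inequality is strict unless $s'=s$.

So $(\Phi-\Psi)(s')\ge(\Phi-\Psi)(s)$. These two variables have the same law, and comparing the expectations of their arctangents shows that they are almost surely equal. Hence $s'=s$ almost surely, and $T=K$ on $Q$. Apply (5).

### Proof of Lemma 4

After rescaling, and exchanging the channels if necessary,

$$\begin{aligned}x_1&=s_1+\lambda s_2,& (1-\lambda^2)y_1&=h_1(x_1)-\lambda h_2(x_2),\\ x_2&=\lambda s_1+s_2,& (1-\lambda^2)y_2&=h_2(x_2)-\lambda h_1(x_1),\end{aligned}\tag{6}$$

with $0<\lambda<1$. Up to translation and a global change of sign, $Q_0$ is either $(0,b_1)\times(0,b_2)$ with $b_j\le\infty$, or the quadrant $s_1>0>s_2$. We take $h_i(0)=0$.

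*1) The box $(0,b_1)\times(0,b_2)$.* In the $x$ plane, this is a region $\alpha(x_1)<x_2<\beta(x_1)$. The functions $\alpha$ and $\beta$ are continuous and strictly increasing, and they equal $\lambda x_1$ and $x_1/\lambda$ near $0$. With $\tau=\beta^{-1}\circ\alpha$, the boundary condition gives

$$h_1'(u)=h_2'(\alpha(u))=h_1'(\tau(u)).\tag{7}$$

For small $u>0$, we have $\tau(u)=\lambda^2u$. Integrating (7) and iterating,

$$h_1(u)=\lambda^{-2m}h_1(\lambda^{2m}u)\longrightarrow h_1'(0)\,u.$$

So $h_1'=h_1'(0)$ just to the right of $0$. Since $\tau$ is continuous and $0<\tau(u)<u$ on the range of $x_1$, the iterates of every $u$ tend to $0$. By (7), $d_1$ and $d_2$ are constant.

*2) The quadrant $s_1>0>s_2$.* In the $x$ plane, this is the region $x_2<\beta(x_1)$, where now $\beta(u)=\min(\lambda u,u/\lambda)$. Put $L_i=\log h_i'$. The boundary condition reads

$$L_1=L_2\circ\beta\quad\text{on }\mathbb R.\tag{8}$$

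Let $\varphi_j$ and $\psi_j$ be the log-densities of $s_j$ and $y_j$. Almost everywhere on $Q_0$,

$$\varphi_1(s_1)+\varphi_2(s_2)=\psi_1(y_1)+\psi_2(y_2)+L_1(x_1)+L_2(x_2).\tag{9}$$

Suppose that $L_1$ is not constant. We show that (9) can be differentiated, and then obtain a contradiction along one side of the quadrant.

*Step 1: Continuity.* We use the following observation twice. Suppose that $f(u)=\sum_l f_l(u_l(u,v))$ almost everywhere on a bounded rectangle, with $f_l$ measurable and $u_l$ continuous. Suppose that sets of small measure have preimages of small measure under $u_l(u,\cdot)$, uniformly in $u$. By Lusin's theorem, the right side, as a function of $v$, depends continuously on $u$ for convergence in measure. It is constant in $v$ for almost every $u$, hence for every $u$. This constant is a continuous version of $f$.

Apply this to (9) with $(u,v)=(x_1,x_2)$, which is allowed because $h_2^{-1}$ is locally absolutely continuous. Then $h_1'$ has a continuous version. Since $h_1$ is its integral, $h_1$ is $C^1$. By (8), so is $h_2$.

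*Step 2: Smoothness.* Write (9) as $\sum_{k=1}^6 f_k(u_k)=0$, where the $u_k$ are $s_1,s_2,y_1,y_2,x_1,x_2$. Call a point of $Q_0$ *regular* if $d_1/d_2\notin\{1,\lambda^2,\lambda^{-2}\}$. Regular points form an open set on which, by (6), the six gradients $\nabla u_k$ are pairwise independent. These gradients are smooth functions of $L_1(x_1)$ and $L_2(x_2)$. We claim that each $f_k$ has a $C^\infty$ version near the value of $u_k$ at any regular point.

Near such a point, choose a linear form $v$ whose gradient is parallel to none of the $\nabla u_k$. In the coordinates $(u,v)=(u_k,v)$, we have $\partial_vu_l\ne0$ for $l\ne k$. The observation of Step 1 makes every $f_k$ continuous, so the equation holds at all nearby points. Average it against a smooth bump $\chi(v)$ of integral one:

$$f_k(u)=-\sum_{l\ne k}\int f_l(u_l(u,v))\chi(v)\,dv=-\sum_{l\ne k}\int f_l(\eta)K_l(u,\eta)\,d\eta.\tag{10}$$

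Here $K_l=\chi(v)/|\partial_vu_l|$, evaluated where $(u_k,u_l)=(u,\eta)$, and $\int K_l\,d\eta=1$.

Let $\omega_r(\delta)$ be the largest increment of the six functions $f_l\circ u_l$ between points at distance at most $\delta$ in the disc of radius $r$ about the regular point. It is subadditive in $\delta$. Let $\varepsilon$ be their largest oscillation on the disc of radius $r_0$. Below, $C\ge1$ denotes constants that stay bounded as $r_0$ decreases.

Take two points at distance at most $\delta\le\rho$ in the disc of radius $r$, and take $\chi$ of width $\rho$ centered at one of them. The corresponding difference of the kernels $K_l$ has integral zero and is supported in an interval of length $C\rho$. It is bounded by $C(\delta/\rho^2+\omega_{r+C\rho}(\delta)/\rho)$. Subtracting a constant from each $f_l$ in (10), we obtain

$$\omega_r(\delta)\le C\varepsilon\,\bigl(\delta/\rho+\omega_{r+C\rho}(\delta)\bigr)\qquad\text{if }r+C\rho\le r_0.\tag{11}$$

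This also holds for $\delta>\rho$, because $\omega_r\le\varepsilon$.

Choose $r_0$ so that $C\varepsilon\le1/4$. Iterate (11) from $r=r_0/2$ with $\rho_m=2^{-m}r_0/(4C)$. The remainder tends to zero, so

$$\omega_{r_0/2}(\delta)\le\sum_{m\ge0}4^{-m-1}\delta/\rho_m=\delta/(2\rho_0).$$

The $f_k$ are thus locally Lipschitz. We may now differentiate the first integral in (10) before changing variables:

$$f_k'(u)=-\sum_{l\ne k}\int f_l'(\eta)\,(\partial_uu_l)\,K_l(u,\eta)\,d\eta.$$

If $L_1$ and $L_2$ are $C^m$, with $m\ge0$, so are these kernels. All six functions are then $C^{m+1}$. Induction on the open set of regular points proves the claim.

*Step 3: The vertex.* Fix $u\in\mathbb R$. If $L_1$ is nonconstant on $(-\infty,u]$, then by (8) the ratio $d_1/d_2$ takes a whole interval of values on the half-line $x_1=u$ in $Q_0$. That half-line contains a regular point, so $L_1$ is smooth near $u$. Similarly, if $L_1$ is nonconstant on $[u,\infty)$, the half-line $x_2=\beta(u)$ contains a regular point, so $L_2$ is smooth near $\beta(u)$.

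At least one alternative holds at each $u$. By (8), $L_1$ is therefore smooth on $(-\infty,0]$ and on $[0,\infty)$, and

$$L_1'(0^+)=\lambda L_2'(0^+),\qquad L_1'(0^-)=\lambda^{-1}L_2'(0^-).$$

If both alternatives hold at $0$, these four derivatives vanish because $\lambda\ne\lambda^{-1}$. If only one holds, then one of $L_1,L_2$ is smooth at $0$ and constant on one side of it, and again all four vanish.

*Step 4: A side.* The symmetry $(s_1,s_2)\mapsto(-s_2,-s_1)$ exchanges the two sides. We may thus assume that $\ell(t)=L_1(t)=L_2(\lambda t)$ is nonconstant for $t>0$. Let $(t_0,t_1)$ be a component of $\{t>0:\ell'(t)\ne0\}$. By Step 3, $\ell'(t_0)=0$, even if $t_0=0$.

Write $s=(t,\sigma)$, and work near a point $(t^*,0)$ with $t_0<t^*<t_1$. For $\sigma<0$,

$$\log(d_1/d_2)=\ell(t+\lambda\sigma)-\ell(t+\sigma/\lambda)$$

is small and nonzero, so these points are regular. By (6), $y_2=\sigma M(t,\sigma)$ with $M$ smooth, and at $\sigma=0$,

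$$M=\partial_ty_1=e^{\ell},\qquad\partial_\sigma y_1=0,\qquad 2\,\partial_\sigma\log M=\partial_\sigma\log(d_1d_2)=(\lambda+\lambda^{-1})\ell'.\tag{12}$$

The level curves of $s_1$ and $y_1$ through $(t^*,0)$ enter the regular set. Hence $\varphi_1(t)$ and $\psi_1(y_1)$ are smooth up to $\sigma=0$.

Differentiating (9) in $t$ now shows that $y_2\psi_2'(y_2)\,\partial_t\log M$ is smooth up to $\sigma=0$. There, $\partial_t\log M=\ell'\ne0$. So $\eta\psi_2'(\eta)$ is smooth up to $\eta=0^-$, and

$$\psi_2(\eta)=\kappa\log|\eta|+g(\eta)$$

for small $\eta<0$, with $g$ smooth up to $0$. Since $e^{\psi_2}$ is integrable, $\kappa>-1$. Equation (9) becomes

$$\varphi_2(\sigma)-\kappa\log|\sigma|=\kappa\log M+g(y_2)+\psi_1(y_1)+\log(d_1d_2)-\varphi_1(t).$$

The left side does not depend on $t$. Differentiating in $\sigma$ at $0^-$ and using (12) gives

$$(1+\kappa/2)(\lambda+\lambda^{-1})\,\ell'(t)+g'(0)\,e^{\ell(t)}=\text{const},\qquad t_0<t<t_1.$$

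This is a smooth autonomous differential equation for $\ell$, and it extends to $t_0$ by continuity. Since $\ell'(t_0)=0$, the value $\ell(t_0)$ is an equilibrium. By uniqueness, $\ell$ is constant on $[t_0,t_1)$, which is a contradiction. Hence $L_1$ is constant, and by (8) so is $L_2$.
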